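# A Short Proof of the MDL Parent Bound for the k-Best Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Listing the k highest-ranked Bayesian network structures becomes much cheaper when large parent sets can be excluded in advance. Chen, Darwiche and Choi showed how to exclude them under the MDL score, using a pruning theorem and a search over variable orderings. We prove their theorem in three sentences and derive their parent bound from it, for all variable cardinalities and all k. We also give a different argument that needs neither optimal parent sets nor a search over orderings. It yields a bound that depends only on k and the sample size, and that matches or improves every parent bound reported in their experiments.

**Keywords:** Bayesian networks, structure learning, minimum description length

## 1. Introduction

When data are scarce, many directed acyclic graphs (DAGs) can explain them almost equally well. It is then natural to ask for the $k$ best DAGs (Tian et al., 2010). The cost of finding them depends heavily on how many parents each variable is allowed to have.

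For a single optimal DAG, the MDL score limits the number of parents to roughly the logarithm of the sample size (Tian, 2000; de Campos & Ji, 2011). Chen et al. (2018) obtained a bound of this kind for the $k$ best DAGs. Their main result, Theorem 6, shows that shrinking one expensive family pays for shrinking several others. They turn it into a parent bound by computing optimal parent sets and searching a tree of variable orderings. We know of no proof of these results other than theirs.

We simplify this development in two ways.

First, we prove the theorem at full strength by adding two inequalities, one for total entropy and one for total parameter count. Their local test, global test and final bound all follow, without an auxiliary lemma or an earlier pruning theorem. This proof is shorter than theirs, but it rests on the same elementary estimates, and we claim no new idea for it.

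Second, we allow the competing DAGs to contain new edges. Their number then no longer depends on the data, so the optimization and the search both disappear. To our knowledge this argument is new. It gives a bound for every $k$, but we show that it can replace the original global test only for a range of $k$, roughly up to $(4N/\log_2 N)^2$ for $N$ examples. Beyond that range, full strength comes from the first proof.

Section 2 fixes notation and discusses earlier work. Section 3 states the results, Section 4 compares them with published bounds, and Section 5 concludes. The Appendix contains the proofs.

## 2. Preliminaries and Related Work

We follow the notation of Chen et al. (2018). A variable $X$ has $|X|\ge 2$ values, and a set of variables $\mathbf U$ has $|\mathbf U|$ members. The family $X\mathbf U$ consists of $X$ and its parent set $\mathbf U$.

### 2.1. The MDL Score

Fix a complete dataset with $N\ge2$ examples, and put $c=\frac12\log_2N$. Writing $\#$ for counts in the dataset, the entropy and parameter count of a family are

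$$H(X|\mathbf U)=-\sum_{x\mathbf u:\ \#(x\mathbf u)>0}\#(x\mathbf u)\log_2\frac{\#(x\mathbf u)}{\#(\mathbf u)},\qquad K(X|\mathbf U)=(|X|-1)\prod_{U\in\mathbf U}|U|.$$

The score of the family is $H(X|\mathbf U)+cK(X|\mathbf U)$, and the second term is its penalty. Summing over the families of a DAG $G$ gives

$$\mathsf{MDL}(G)=H(G)+cK(G),$$

where lower is better. The entropy of a distribution on $r$ values lies between $0$ and $\log_2 r$ (Cover & Thomas, 2006, Chapter 2). Hence

$$0\le H(X|\mathbf U)\le H_{\max}(X):=N\log_2|X|. \tag{1}$$

We need no other property of entropy.

A *$k$-best set* consists of $k$ DAGs such that no omitted DAG scores strictly better than an included one. A DAG is *among the $k$ best* if it belongs to some such set. If $k$ DAGs score strictly better than $G$, then $G$ is not among the $k$ best.

### 2.2. Earlier Pruning Rules

Suzuki (1996) pruned parent sets by using the penalty as a lower bound on the score. Tian (2000) combined (1) with the inequality $\log_2r\le r-1$, valid for $r\ge2$, to bound the number of parents. De Campos & Ji (2011) compare the score of a parent set with the penalty of a superset. Our proofs use all of these devices. The idea of spending one family's penalty on changes to other families is due to Chen et al. (2018).

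Later work sharpened the rules for a single optimum using empirical entropies (de Campos et al., 2018). It also adapted them to networks within a prescribed distance of the optimal score (Liao et al., 2019). Those rules do not count the DAGs that outscore a given one, which is our concern here.

## 3. Bounding Parent Sets in the k Best Structures

### 3.1. Pruning by Deleting Edges

We begin with the main theorem.

**Theorem 1** (Chen et al., 2018, Theorem 6)**.** *Let $G$ be a DAG with family $X\mathbf U$, and let $\mathbf S$ be a set of variables containing $X$ such that*

$$\sum_{Z\in\mathbf S}H_{\max}(Z)\le\tfrac12\,c\,K(X|\mathbf U). \tag{2}$$

*Let $G'$ arise from $G$ by deleting edges that point to members of $\mathbf S$, including at least one that points to $X$. Then $\mathsf{MDL}(G')\le\mathsf{MDL}(G)$. The inequality is strict if (2) is strict.*

The left side of (2) caps the loss of fit, while the right side is a guaranteed saving in penalty. The original statement has $\mathbf S=\{X\}\cup\mathbf Y$ and omits the last sentence. The case $\mathbf S=\{X\}$ is their local test, Theorem 5.

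Counting the possible deletions gives the next result.

**Corollary 1** (cf. Chen et al., 2018, Corollary 2)**.** *Let $X\in\mathbf S$, suppose that $\log_2|Z|\le\alpha(|X|-1)$ for all $Z\in\mathbf S$, and put*

$$d(\mathbf S)=\left\lfloor\log_2\frac{2\alpha N|\mathbf S|}{c}\right\rfloor.$$

*Let $G$ be a DAG in which $X$ has more than $d(\mathbf S)$ parents, and in which $e$ edges point to members of $\mathbf S\setminus\{X\}$. Then at least $(2^{d(\mathbf S)+1}-1)\,2^{e}$ DAGs score strictly better than $G$.*

Here $2^e$ is the product $\prod 2^{|\mathbf V|}$ over the families $Y\mathbf V$ in the original statement. Chen et al. impose the condition on $\alpha$ for $Z\ne X$ and use $\alpha\ge1$ in their proof, which implies the condition for $Z=X$. Their corollary is worded as a conclusion about a $k$-best set, although its hypothesis concerns one given DAG. We state it as a test on that DAG, which is how they use it. Remark 1 in the Appendix explains why the given DAG cannot be an unrelated one.

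Taking $\mathbf S=\{X\}$ and $\alpha=1$ gives their Corollary 1, which we call the *local bound*. With

$$d_0=\lfloor\log_2(2N/c)\rfloor,$$

it says that no DAG among the $k$ best has a variable with more than $d_0$ parents, provided $k\le2^{d_0+1}-1$.

For larger $k$, Chen et al. consider every ordering $\pi$ of the variables. Let $G_\pi$ give each variable a best-scoring parent set among its predecessors in $\pi$. Choosing families independently under a fixed ordering goes back to Cooper & Herskovits (1992).

**Corollary 2** (cf. Chen et al., 2018, Section 3.2.2)**.** *Fix $X$ and $k$. For each ordering $\pi$, choose a set $\mathbf S_\pi$ and a constant $\alpha$ as in Corollary 1, and let $e_\pi$ count the edges of $G_\pi$ that point to members of $\mathbf S_\pi\setminus\{X\}$. Suppose that*

$$k\le(2^{d(\mathbf S_\pi)+1}-1)\,2^{e_\pi}\quad\text{for every }\pi.$$

*Then $X$ has at most $\max_\pi d(\mathbf S_\pi)$ parents in every DAG among the $k$ best.*

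Their search builds $\mathbf S_\pi$ from $X$ and a suffix of $\pi$.[^1] Since Corollary 1 produces strictly better DAGs, the bound holds however ties are broken. In particular, the bounds for different variables can be imposed together.

[^1]: We prove the bound described in their text, which is the maximum over the sets that pass the test. The pseudocode of their Algorithm 2 records a set only when it leaves the queue, before the last variable is added.

### 3.2. Pruning by Replacing Two Families

Corollary 2 needs the DAGs $G_\pi$ because only existing edges can be deleted. Yet a large family $X\mathbf U$ already supplies many alternatives. Let $Y$ be the last member of $\mathbf U$ in a topological ordering. Then $Y$ can take any subset of $\mathbf U\setminus\{Y\}$ as its parents without creating a cycle. The new family of $Y$ lies inside $\mathbf U$, so its cost is controlled by $K(X|\mathbf U)$, whatever the cardinalities are.

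Let $B(m,j)=\sum_{i=0}^{j}\binom mi$.

**Theorem 2.** *Let $d,a,b$ be nonnegative integers such that*

$$\frac{2N}{c}+2^a+2^{b+1}\le2^{d+1}. \tag{3}$$

*If $k\le B(d+1,a)\,B(d,b)$, then no DAG among the $k$ best has a variable with more than $d$ parents.*

The terms on the left of (3) account for the two new entropies, the new penalty of $X$, and the new penalty of $Y$.

For example, let $N=256$, so that $2N/c=128$. The choice $(d,a,b)=(7,6,5)$ shows that 7 parents suffice for all $k\le247\cdot120=29{,}640$. The worked example of Chen et al. at this sample size obtains 8 parents for $k=1{,}000$, assuming binary variables and one fixed ordering.

Taking $a=d-1$ and $b=d-2$ gives a closed form.

**Corollary 3.** *If $N\ge4$, then in every DAG among the $k$ best, each variable has at most*

$$\max\left\{d_0+1,\ \left\lceil\tfrac12\log_2k\right\rceil\right\}$$

*parents.*

For $k\le4^{d_0+1}$, and hence for all $k\le(2N/c)^2$, this bound equals $d_0+1$. On the other hand, $d(\mathbf S)\ge d_0+1$ whenever $|\mathbf S|\ge2$ and $\alpha\ge1$. In this range of $k$, the search over orderings therefore adds nothing to the local bound and Corollary 3, on any dataset.

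## 4. Comparison with Reported Bounds

Table 1 applies Theorem 2 to the sample sizes of the seven benchmarks of Chen et al. (2018). Each row can be checked from (3), without access to the datasets.

| benchmark | $N$ | $\lceil 2N/c\rceil$ | $(a,b)$ | $B(d+1,a)\,B(d,b)$ | $d$ | $p$ |
|---|---:|---:|:---:|---:|---:|---:|
| hepatitis | 126 | 73 | (4, 4) | 5,643 | 6 | 7 |
| imports | 205 | 107 | (3, 2) | 1,408 | 6 | 7 |
| parkinsons | 195 | 103 | (3, 3) | 2,688 | 6 | 8 |
| sensors | 5,456 | 1,759 | (7, 6) | 1,539,968 | 10 | 10 |
| autos | 159 | 87 | (4, 3) | 4,158 | 6 | 8 |
| horse | 300 | 146 | (5, 5) | 26,280 | 7 | 8 |
| flag | 194 | 103 | (3, 3) | 2,688 | 6 | 7 |

*Table 1: The bound $d$ of Theorem 2, valid for every $k$ up to the number in the fifth column, and the bound $p$ reported by Chen et al. for $k=1{,}000$.*

For $k=1{,}000$, the new bound is smaller on six benchmarks and equal on the seventh. On all seven, it equals the bound they report for $k=10$ and $k=100$. On autos, which has 26 variables, the number of candidate parent sets per variable falls from $B(25,8)=1{,}807{,}781$ to $B(25,6)=245{,}506$. We have not measured the effect on running time.

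## 5. Conclusion

The pruning theorem of Chen, Darwiche and Choi follows from one comparison of entropies and one comparison of parameter counts. Their parent bounds then follow by counting deletions. For every value of $k$ in their experiments, replacing two families gives bounds at least as strong, with no optimization or search.

## Appendix A. Proofs

**Proof of Theorem 1.** Only the families of members of $\mathbf S$ change, so (1) gives

$$H(G')-H(G)\le\sum_{Z\in\mathbf S}H_{\max}(Z).$$

Deleting a parent divides a family's parameter count by at least 2, and $X$ loses a parent, so

$$K(G')-K(G)\le-\tfrac12K(X|\mathbf U).$$

Add $c$ times the second inequality to the first, and apply (2). □

**Proof of Corollary 1.** Let $\mathbf U$ be the parent set of $X$. The integer $|\mathbf U|$ exceeds $d(\mathbf S)$, so $2^{|\mathbf U|}>2\alpha N|\mathbf S|/c$. Therefore

$$\tfrac12cK(X|\mathbf U)\ge\tfrac12c\,(|X|-1)\,2^{|\mathbf U|}>|\mathbf S|\,N\alpha\,(|X|-1)\ge\sum_{Z\in\mathbf S}H_{\max}(Z).$$

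The strict form of Theorem 1 thus applies to all $(2^{|\mathbf U|}-1)\,2^e$ permitted sets of deletions, and $|\mathbf U|\ge d(\mathbf S)+1$. □

**Proof of Corollary 2.** Suppose that $X$ exceeds the bound in $G$, and let $\pi$ be a topological ordering of $G$. Let $G^\star$ take the family of $X$ from $G$ and all other families from $G_\pi$. It respects $\pi$, so it is a DAG, and family by family it scores no worse than $G$. Corollary 1 gives $k$ DAGs that score strictly better than $G^\star$, and hence than $G$. □

This completes the proof of the results of Chen et al. The remaining proofs are independent of the three above.

**Proof of Theorem 2.** Let $G$ have a family $X\mathbf U$ with $|\mathbf U|\ge d+1$, and put $\lambda=K(X|\mathbf U)/2^{|\mathbf U|}$. Every parent has at least two values, so

$$K(X|\mathbf W)\le\lambda\,2^{|\mathbf W|}\quad\text{for all }\mathbf W\subseteq\mathbf U. \tag{A.1}$$

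Let $Y$ be the last member of $\mathbf U$ in a topological ordering of $G$. Replace the parents of $X$ by any $\mathbf U'\subseteq\mathbf U$ with $|\mathbf U'|\le a$. Replace the parents of $Y$ by any $\mathbf V'\subseteq\mathbf U\setminus\{Y\}$ with $|\mathbf V'|\le b$. All these graphs respect the ordering, so we obtain at least $B(d+1,a)\,B(d,b)\ge k$ distinct DAGs.

Using $\log_2r\le r-1$ and (A.1), we have

$$
\begin{aligned}
H_{\max}(X)+H_{\max}(Y)&\le N(|X|-1)+N(|Y|-1)\\
&\le N(|X|-1)|Y|=N\,K(X|\{Y\})\le2N\lambda,\\[2pt]
K(X|\mathbf U')&\le\lambda\,2^a,\\[2pt]
K(Y|\mathbf V')&<K(X|\mathbf V'\cup\{Y\})\le\lambda\,2^{b+1}.
\end{aligned}
$$

By (1) and (3), the two new families together score strictly less than

$$c\lambda\left(\frac{2N}{c}+2^a+2^{b+1}\right)\le c\lambda\,2^{d+1}\le cK(X|\mathbf U).$$

The two old families together score at least $cK(X|\mathbf U)$, and no other family changes. Each of the new DAGs therefore scores strictly better than $G$. □

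**Proof of Corollary 3.** Let $d$ be the stated bound. Since $N\ge4$, we have $2N/c\ge8$, so $d\ge4$. Since $d\ge d_0+1$, we also have $2N/c<2^d$. Thus (3) holds with $a=d-1$ and $b=d-2$. The ratio $B(m,m-2)/2^m=1-(m+1)/2^m$ increases for $m\ge2$, so

$$B(d+1,d-1)\,B(d,d-2)\ge\tfrac{26}{32}\,2^{d+1}\cdot\tfrac{11}{16}\,2^d>4^d\ge k.$$

Theorem 2 now applies. □

**Remark 1.** The edge count $e$ in Corollary 1 cannot be taken from an arbitrary DAG and then used to bound all the others.

Take $n=1000$ binary variables and $N=4$ identical examples. Then $c=1$ and all entropies vanish, so a DAG with $j$ edges scores $\sum_{X\mathbf U}2^{|\mathbf U|}\ge n+j$. A complete DAG with last variable $Y\ne X$ gives $d(\{X,Y\})=4$ and $e=999$, with $\alpha=1$. This would suggest that four parents suffice for $X$ when $k=31\cdot2^{999}$.

However, the DAG with five edges into $X$ and no others scores $n+31$. Any DAG scoring at least as well has at most 31 edges, and there are at most $(n^2)^{31}<2^{620}<k$ such DAGs. The five-parent DAG therefore belongs to every $k$-best set.
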